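# A short proof of stability for iterative shrinkage with adaptive discrepancy terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthoine proved two stability theorems for linear inverse problems in which the residual is measured through a data-dependent projection, either plain or relaxed. The regularization term is a weighted $l_p$ sum on an orthonormal basis, with $1\le p\le 2$ and weights bounded away from zero. The limiting problem is assumed to have a unique solution of minimum, finite, weighted norm. We give a short self-contained proof of both theorems under the original parameter rules. A single inequality, obtained by splitting off finitely many coefficients, identifies the limit and gives strong convergence at the same time. The convergence holds in the weighted $l_p$ norm, and the relaxed case needs no condition on the thresholds. For operators of norm at most one, the same inequality also yields the strong convergence of the shrinkage iterates.

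## 1. Introduction

We consider the recovery of an object $f_o$ from an observation $g$ such that $\|g-Tf_o\|\le\epsilon$, where $T:\mathcal H^i\to\mathcal H^o$ is a known bounded linear operator between real Hilbert spaces. The estimate is a minimizer of the cost functional

$$J(f)=\|\mathrm M(Tf-g)\|^2+\gamma\,|||f|||^p,\qquad |||f|||^p=\sum_{\lambda\in\Lambda}w_\lambda|\langle f,\varphi_\lambda\rangle|^p, \tag{1}$$

where $\gamma>0$ and, throughout the paper,

- $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is an orthonormal basis of $\mathcal H^i$;
- $1\le p\le 2$;
- $w_\lambda\ge c>0$ for all $\lambda$.

The case $\mathrm M=\mathrm{Id}$ was analyzed by Daubechies, Defrise and De Mol [1]. Motivated by the multiresolution support of Starck, Murtagh and Bijaoui [2], Anthoine [3] let $\mathrm M$ remove or dampen the coordinates in which $g$ is small. The main results of [3], Theorems 3.5 and 4.3, describe the limit of the minimizers as $\epsilon\to0$ in these two cases. Their proofs use three lemmas on the limiting behavior of the operators $\mathrm M$, a passage to the limit in the fixed point equation of the algorithm, and a separate argument for strong convergence.

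The closest short proof that we know is that of Grasmair, Haltmeier and Scherzer [4, Lemma 2 and Proposition 7]. It allows frames and nonlinear operators, but its discrepancy term is not adaptive. After the usual comparison of the minimizer with an exact solution, it identifies a weak limit by lower semicontinuity and deduces that the regularization terms converge. It then applies a Radon–Riesz lemma, which is proved by Fatou's lemma for an auxiliary series.

We keep the usual comparison, and we simplify the rest in two ways.

(i) The constraints on the limit are read from the residual, one coordinate at a time. No limit of operators and no optimality equation is needed.

(ii) Lower semicontinuity, convergence of the regularization terms and the Radon–Riesz lemma are replaced by one inequality (Lemma 3.3), whose proof consists in cutting a series in two.

The inequality itself is classical. It is a discrete case of the Brezis–Lieb lemma [5], and relations of this kind are familiar in fixed point theory (see e.g. [6]). We prove it in a few lines. Our contribution is the resulting short route to the theorems of [3]; no result of [1]–[6] is used in the proofs.

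The paper is arranged as follows. Section 2 recalls the setting. Section 3 proves the stability theorem for projections, and section 4 the one for relaxed projections. Section 5 applies the same inequality to the iterative algorithms.

## 2. The framework of [1] and [3]

### 2.1. Regularization term

We fix an orthonormal basis $\{\beta_\lambda\}$ of $\mathcal H^o$. We write $f_\lambda=\langle f,\varphi_\lambda\rangle$ for $f\in\mathcal H^i$ and $h_\lambda=\langle h,\beta_\lambda\rangle$ for $h\in\mathcal H^o$. The quantity $|||\cdot|||$ is a norm on the subspace where it is finite. Since the $l_2$ norm is at most the $l_p$ norm,

$$c\,\|f\|^p\le|||f|||^p. \tag{2}$$

Thus boundedness or convergence for $|||\cdot|||$ implies the same property in $\mathcal H^i$.

An *element of minimum $|||\cdot|||$-norm* in a set is always understood to have finite norm. This convention is implicit in the statements of [3] and is used in their proofs. Example 4.3 below shows that both theorems would be false without it.

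### 2.2. Iterative algorithm

The shrinkage operator $\mathbf S$ acts on each coefficient separately: $(\mathbf Sz)_\lambda$ is the minimizer of $t\mapsto(t-z_\lambda)^2+\gamma w_\lambda|t|^p$. Equivalently, $\mathbf Sz$ is the minimizer of $f\mapsto\|f-z\|^2+\gamma|||f|||^p$. All the operators $\mathrm M$ below are self-adjoint with $\|\mathrm M\|\le1$, and the algorithms of [1] and [3] have the following common form.

**Algorithm 2.1**

$$\begin{cases}f^0 & \text{arbitrary}\\ f^n&=\ \mathbf S\big(f^{n-1}+T^*\mathrm M^2(g-Tf^{n-1})\big),\quad n\ge1.\end{cases}$$

The stability theorems concern all minimizers of $J$, however they are computed. The existence of minimizers and the convergence of Algorithm 2.1 are proved in section 5.

## 3. Adaptive discrepancy terms via projections

### 3.1. Adaptive projections

**Definition 3.1** ([3]) *For $g\in\mathcal H^o$ and non-negative thresholds $\tau=\{\tau_\lambda\}$, set*

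$$\mathrm M_{g,\tau}h=\sum_{\lambda:\ |g_\lambda|>\tau_\lambda}h_\lambda\beta_\lambda .$$

*For $f_o\in\mathcal H^i$, set*

$$\mathcal M_{T,f_o}=\{f\in\mathcal H^i:\ (Tf)_\lambda=(Tf_o)_\lambda\ \text{ whenever }(Tf_o)_\lambda\ne0\}.$$

### 3.2. Stability theorem

The following statement contains [3, Theorem 3.5]. The norm in the conclusion is stronger, and the assumption $\|T\|<1$ is not needed.

**Theorem 3.2** *Let $f_o\in\mathcal H^i$ be such that $\mathcal M_{T,f_o}$ has a unique element $f_o^\dagger$ of minimum (finite) $|||\cdot|||$-norm. Suppose that $\gamma(\epsilon)>0$ and $\tau(\epsilon)$ satisfy, as $\epsilon\to0$:*

*(i) $\gamma(\epsilon)\to0$ and $\epsilon^2/\gamma(\epsilon)\to0$;*

*(ii) $\tau_\lambda(\epsilon)\to0$ for each $\lambda$, and there is $\delta>0$ such that $\tau_\lambda(\epsilon)>\epsilon$ for all $\lambda$ and all $\epsilon<\delta$.*

*Let $f^\star_{\epsilon,g}$ be any minimizer of (1) with $\gamma=\gamma(\epsilon)$ and $\mathrm M=\mathrm M_{g,\tau(\epsilon)}$. Then*

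$$\lim_{\epsilon\to0}\ \sup_{\|g-Tf_o\|\le\epsilon}|||f^\star_{\epsilon,g}-f_o^\dagger|||=0, \tag{3}$$

*and the same holds in the norm of $\mathcal H^i$.*

We will compare the minimizers with $f_o^\dagger$, check that a weak limit lies in $\mathcal M_{T,f_o}$, and conclude by the next lemma.

### 3.3. Splitting the regularization term

**Lemma 3.3** *If $u_n$ converges weakly to $u$ in $\mathcal H^i$ and $\limsup_n|||u_n|||^p\le m<\infty$, then*

$$|||u|||^p+\limsup_{n\to\infty}|||u_n-u|||^p\le m. \tag{4}$$

**Proof of Lemma 3.3:** Let $P$ be the orthogonal projection on the span of finitely many $\varphi_\lambda$. Splitting the series gives

$$|||u_n|||^p=|||Pu_n|||^p+|||u_n-Pu_n|||^p .$$

Each coefficient of $u_n$ converges, so $|||Pu_n-Pu|||\to0$. By the triangle inequality,

$$|||Pu|||^p+\limsup_{n\to\infty}|||u_n-Pu|||^p\le m. \tag{5}$$

As $P$ is arbitrary, the series $|||u|||^p$ converges. We can therefore choose $P$ so that the tail $|||u-Pu|||$ is arbitrarily small, and (5) becomes (4) in the limit. ∎

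### 3.4. Proof of Theorem 3.2

Put $y=Tf_o$ and $m=|||f_o^\dagger|||^p$. Take any $\epsilon_n\to0$ in $(0,\delta)$, any $g_n$ with $\|g_n-y\|\le\epsilon_n$, and corresponding minimizers $f_n^\star$. Write $\gamma_n=\gamma(\epsilon_n)$ and $\mathrm M_n=\mathrm M_{g_n,\tau(\epsilon_n)}$. If (3) failed, these choices could be made with $|||f_n^\star-f_o^\dagger|||$ bounded away from zero. It is thus enough to find a subsequence along which this quantity tends to zero.

*a) Comparison with $f_o^\dagger$:*

If $y_\lambda=0$, then $|(g_n)_\lambda|\le\epsilon_n<\tau_\lambda(\epsilon_n)$, so $\mathrm M_n$ removes the coordinate $\lambda$. In all other coordinates, $Tf_o^\dagger$ and $y$ agree. Hence $\mathrm M_nTf_o^\dagger=\mathrm M_ny$, and the minimality of $f_n^\star$ gives

$$\|\mathrm M_n(Tf_n^\star-g_n)\|^2+\gamma_n|||f_n^\star|||^p\ \le\ \|\mathrm M_n(y-g_n)\|^2+\gamma_nm\ \le\ \epsilon_n^2+\gamma_nm. \tag{6}$$

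By (i), $\limsup_n|||f_n^\star|||^p\le m$. By (2), we may pass to a subsequence along which $f_n^\star$ converges weakly to some $u$.

*b) The limit $u$ belongs to $\mathcal M_{T,f_o}$:*

If $y_\lambda\neq0$, then $|(g_n)_\lambda|\to|y_\lambda|>0$ while $\tau_\lambda(\epsilon_n)\to0$, so $\mathrm M_n$ keeps the coordinate $\lambda$ for large $n$. By (6),

$$|(Tu-y)_\lambda|^2=\lim_{n\to\infty}|(Tf_n^\star-g_n)_\lambda|^2\le\lim_{n\to\infty}(\epsilon_n^2+\gamma_nm)=0 .$$

*c) The convergence is strong and $u=f_o^\dagger$:*

By b), $|||u|||^p\ge m$. Lemma 3.3 gives

$$|||u|||^p+\limsup_{n\to\infty}|||f_n^\star-u|||^p\le m .$$

Therefore $|||f_n^\star-u|||\to0$ and $|||u|||^p=m$. By uniqueness, $u=f_o^\dagger$. This proves (3), and convergence in $\mathcal H^i$ follows from (2). ∎

**Remark.** For $p>1$, the hypothesis on $f_o$ holds as soon as $\mathcal M_{T,f_o}$ contains an element of finite norm. Indeed, this set is affine and weakly closed. Lemma 3.3, applied to a weakly convergent subsequence of a norm-minimizing sequence, gives existence, and strict convexity gives uniqueness.

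## 4. Adaptive discrepancy terms via relaxed projections

### 4.1. Relaxed projections

**Definition 4.1** ([3]) *For $0<\mu\le1$, set*

$$\mathrm M_{g,\tau,\mu}=\mathrm M_{g,\tau}+\mu(\mathrm{Id}-\mathrm M_{g,\tau}).$$

*For $f_o\in\mathcal H^i$, set $\mathcal S_{T,f_o}=\{f\in\mathcal H^i:\ Tf=Tf_o\}$.*

The operator $\mathrm M_{g,\tau,\mu}$ is diagonal with entries $1$ or $\mu$, so that

$$\mu\|h\|\le\|\mathrm M_{g,\tau,\mu}h\|\le\|h\|\qquad\text{for all }h\in\mathcal H^o. \tag{7}$$

Stability depends on no other property of this operator.

### 4.2. Stability theorem

**Theorem 4.2** *Let $f_o\in\mathcal H^i$ be such that $\mathcal S_{T,f_o}$ has a unique element $f_o^\dagger$ of minimum (finite) $|||\cdot|||$-norm. Let the non-negative thresholds $\tau(\epsilon)$ be arbitrary. Suppose that $\gamma(\epsilon)>0$ and $\mu(\epsilon)\in(0,1]$ satisfy, as $\epsilon\to0$:*

*(i) $\gamma(\epsilon)\to0$ and $\epsilon^2/\gamma(\epsilon)\to0$;*

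*(ii) $\gamma(\epsilon)/\mu(\epsilon)^2\to0$.*

*Let $f^\star_{\epsilon,g}$ be any minimizer of (1) with $\gamma=\gamma(\epsilon)$ and $\mathrm M=\mathrm M_{g,\tau(\epsilon),\mu(\epsilon)}$. Then (3) holds, and the same holds in the norm of $\mathcal H^i$.*

In [3, Theorem 4.3] it is assumed that $\mu(\epsilon)\to\mu_o>0$, which together with (i) implies (ii). That theorem is therefore a special case. The choice $\mu=1$ gives stability for the classical discrepancy term of [1].

**Proof of Theorem 4.2:** Take $y$, $m$, $\epsilon_n\to0$, $g_n$, $\gamma_n$ and $f_n^\star$ as in section 3.4, now with $\mu_n=\mu(\epsilon_n)$ and $\mathrm M_n=\mathrm M_{g_n,\tau(\epsilon_n),\mu_n}$. Since $Tf_o^\dagger=y$ and $\|\mathrm M_n\|\le1$, inequality (6) holds. So $\limsup_n|||f_n^\star|||^p\le m$, and a subsequence converges weakly to some $u$. By (6) and (7),

$$\|Tf_n^\star-g_n\|^2\le\frac{\gamma_n}{\mu_n^2}\Big(\frac{\epsilon_n^2}{\gamma_n}+m\Big)\longrightarrow0 .$$

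Hence $Tu=y$, and so $|||u|||^p\ge m$. Lemma 3.3 gives $|||f_n^\star-u|||\to0$ and $|||u|||^p=m$, whence $u=f_o^\dagger$. ∎

### 4.3. The minimum norm has to be finite

The next example justifies the convention of section 2.1. It is not used in the proofs.

**Example 4.3** Let $\mathcal H^i=\mathcal H^o$ be the orthogonal sum of planes $\mathbb R^2$ indexed by $k\ge1$, with its canonical basis. Take $p=2$ and $a_k=4^{-k}$. On the $k$-th plane, choose the weights $(1,k^2)$ and set

$$T(s,t)=\big(a_k(s+kt),\ a_k^2kt\big),\qquad f_o=(0,1/k),\qquad\text{so that}\quad Tf_o=(a_k,a_k^2).$$

Then $T$ is injective, $\|T\|^2\le\sup_k3k^2a_k^2<1$, and $\mathcal M_{T,f_o}=\mathcal S_{T,f_o}=\{f_o\}$. However, $|||f_o|||=\infty$.

Take $\gamma(\epsilon)=\epsilon$, $\tau_\lambda(\epsilon)=2\epsilon$, any fixed $\mu$, and $g=Tf_o$. For $\epsilon=a_k^3$, both coordinates of $g$ in the $k$-th plane exceed the threshold. With either kind of projection, $J$ is a sum over the planes. Setting $z=kt$, its $k$-th term is $a_k^3$ times

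$$a_k^{-1}(s+z-1)^2+a_k(z-1)^2+s^2+z^2 .$$

This expression equals $\frac12+\frac{a_k}4$ at $s=z=\frac12$. Its minimizer $(s_k,z_k)$ thus satisfies $s_k+z_k\to1$ and $\limsup_k z_k^2\le\frac12$. It follows that

$$\liminf_{k\to\infty}\|f^\star_{a_k^3,\,g}-f_o\|\ge\liminf_{k\to\infty} s_k\ge1-2^{-1/2}>0 .$$

## 5. Extension to the convergence of the iterative algorithms

In [3], the convergence of Algorithm 2.1 is deduced from the convergence theorem of [1]. Other proofs of strong convergence for thresholding iterations are given in [7; 8]. For completeness, we derive it from Lemma 3.3. Part b) below combines the surrogate functional of [1] with the standard descent estimate for proximal gradient methods, as in Beck and Teboulle [9].

**Theorem 5.1** *Let $g\in\mathcal H^o$, $\gamma>0$, and let $\mathrm M$ be self-adjoint with $\|\mathrm M\|\le1$. Then $J$ has a minimizer. If moreover $\|T\|\le1$, then for every $f^0$ the iterates of Algorithm 2.1 converge strongly in $\mathcal H^i$ to a minimizer of $J$.*

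**Proof of Theorem 5.1:** Put $A=\mathrm MT$, $b=\mathrm Mg$ and $j=\inf J\le J(0)<\infty$.

*a) Every minimizing sequence has a subsequence converging strongly to a minimizer:*

Suppose $J(u_n)\to j$. By (2), along a subsequence, $|||u_n|||^p$ tends to some finite $m$ and $u_n$ converges weakly to some $u$. Then $\|Au-b\|^2\le\lim_n\|Au_n-b\|^2=j-\gamma m$. Adding $\gamma$ times (4), we obtain

$$J(u)+\gamma\limsup_{n\to\infty}|||u_n-u|||^p\le j .$$

This proves the claim, and in particular the existence of a minimizer.

*b) A descent inequality:*

Assume now $\|T\|\le1$, so that $\|A\|\le1$. Set

$$Q(f)=J(f)+\|f-f^{n-1}\|^2-\|A(f-f^{n-1})\|^2 .$$

Expanding the squares shows that $Q(f)$ equals $\|f-z\|^2+\gamma|||f|||^p$ up to an additive constant, where $z=f^{n-1}+A^*(b-Af^{n-1})$. So $f^n=\mathbf Sz$ minimizes $Q$. Since $Q-\|\cdot\|^2$ is convex, $Q(f^n)+\|f-f^n\|^2\le Q(f)$ for every $f$. As $J\le Q\le J+\|\cdot-f^{n-1}\|^2$, we get

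$$J(f^n)+\|f-f^n\|^2\le J(f)+\|f-f^{n-1}\|^2 . \tag{8}$$

*c) The iterates converge strongly:*

Let $f$ be any minimizer of $J$. By (8), the distance $\|f-f^n\|$ is non-increasing and $\sum_{n\ge1}(J(f^n)-j)\le\|f-f^0\|^2$. So $\{f^n\}$ is a minimizing sequence, and by a) a subsequence converges strongly to a minimizer $u$. Since $\|u-f^n\|$ is non-increasing, the whole sequence converges to $u$. ∎

## 6. Conclusion

Both stability theorems of [3] follow from the comparison (6) and the splitting inequality (4). The adaptive operators enter at two points only: the candidate $f_o^\dagger$ must have a residual of norm at most $\epsilon$, and each constraint defining the limit set must eventually be detected by the residual. For plain projections, these two facts are the two halves of the threshold condition. For relaxed projections they follow from (7), so the thresholds are free and the dampening parameter may tend to zero, provided that $\gamma/\mu^2\to0$.
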